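# A General Polynomial Bound on the Cost of Exponential Neurons in Shallow Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, up to a polynomial, no transfer function is better than the exponential for shallow networks. Suppose that $h$ neurons with arbitrary transfer functions and arbitrary weights approximate a function on a compact set $K$, and still do so when the input is moved by $\eta$. Then $O(h^4R^2\log(hR/\varepsilon))$ exponential neurons approximate it with additional error $\varepsilon$, where $R=2+\operatorname{Diam}(K)/\eta$. This holds for every individual function and every compact set, independently of the dimension. On convex bodies a polynomial bound holds in every $L^p$ norm, with no assumption about perturbed inputs.

## 1 Introduction, Results

One way to approximate a function by a shallow (one-hidden-layer) network is to build a sum of exponentials first and change the transfer function afterwards. Exponentials are convenient because their sums form an algebra. Hakl and Fojtík [1] take this route for an arbitrary continuous function on an arbitrary compact set, and their Lemma A.7 converts the result into a sigmoidal or ReLU network.

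A worst-case estimate of this kind does not say whether the first step is wasteful for a particular function. Can a function have a small network with ReLU neurons, or with transfer functions designed specially for it, and yet need superpolynomially many exponentials? We show that it cannot, as long as the small network tolerates a slight perturbation of its input.

**Definition 1.1.** A *transfer function* is a locally integrable Borel function on $\mathbb R$. It is *admissible* if it is infinitely differentiable and not a polynomial on some open interval. On $\mathbb R^d$ define
$$
G_{\sigma,h}=\Big\{\sum_{j=1}^h c_j\sigma(\langle a_j,x\rangle+b_j)\Big\},\qquad
\mathcal R_h=\Big\{\sum_{j=1}^h\phi_j(\langle a_j,x\rangle)\Big\},
$$
where all parameters, including the transfer functions $\phi_j$, are arbitrary. For a nonempty compact set $K$, a function $f:K\to[-1,1]$ and $\eta>0$, put
$$
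\operatorname{err}_\eta(f,g)=\sup\{|g(x+z)-f(x)| : x\in K,\ |z|\le\eta\}.
$$

Thus $\mathcal R_h$, the set of sums of $h$ ridge functions, contains every $G_{\sigma,h}$. The exponential, the logistic function and $\tanh$ are admissible. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

Let $R=2+\operatorname{Diam}(K)/\eta$ and $\varepsilon\in(0,1]$. Our main result is that for every $g\in\mathcal R_h$ with $\operatorname{err}_\eta(f,g)\le1$ there is $E\in G_{\exp,H}$ such that
$$
\operatorname{err}_{\eta/2}(f,E)\le\operatorname{err}_\eta(f,g)+\varepsilon,
\qquad
H\le C\,h^4R^2\log\frac{hR}{\varepsilon}. \tag{1}
$$
If $K$ is connected, we obtain
$$
H\le C\,h^2\sqrt{\min(d,h)}\;R\log\frac{hR}{\varepsilon}. \tag{2}
$$
Every admissible transfer function can take the place of the exponential.

For a convex body, ordinary approximation on $K$ is enough (Theorem 2.5). For general sets the perturbation hypothesis cannot be omitted, as we show after Corollary 2.6. That corollary turns every sign-rank lower bound into a lower bound for networks with arbitrary transfer functions and weights. Finally, $H\ge chR/\log R$ can be necessary even on a square (Proposition 2.7), so the power of $R$ in (2) is optimal.

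The difficulty is cancellation. A bound on $g$ gives no bound on its summands when their directions are close, so the neurons cannot be replaced one at a time. The comparisons of transfer functions by DasGupta and Schnitger [2], Holstermann [3], and Zhang, Lu and Zhao [4] increase the depth, and the first two also need Lipschitz or weight bounds. Maiorov and Pinkus [5] simulate all continuous ridge functions in one hidden layer, but with a sigmoid constructed for that purpose.

The closest result we know concerns $L^2$ on a Euclidean ball. There, orthogonal projection onto polynomials maps a ridge function to a ridge polynomial [6, 7], which gives a simulation linear in $h$. This argument depends on the symmetry of the ball. Recent work handles unrestricted weights in lower bounds for piecewise linear transfer functions [8, 9]. Zhu and Ren [10] prove such lower bounds for particular targets, against ReLU networks on a union of boxes and against arbitrary ridge sums on a cube. These works do not give a simulation for all targets and domains.

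Our construction smooths $g$ and divides its directions into narrow groups. A differential operator of order $4h$ isolates each group. Inside a group we keep the cancellation by treating its transfer functions as one vector-valued function with a suitable seminorm. These steps lose a factor exponential in $h$, up to logarithms in the exponent. Polynomial approximation of the smoothed function converges fast enough to absorb this loss.

Isolating ridge functions by differentiation is an idea found in Diaconis and Shahshahani [11]. Our use of divided differences for coalescing directions is borrowed from Kergin interpolation [12]. The determinant estimate for disconnected sets follows the classical bound on the weights of threshold gates [13].

## 2 Constructive Replacement of the Transfer Functions

We write $B(x,r)$ for a closed Euclidean ball and $K_r=K+B(0,r)$.

**Definition 2.1.** A *ridge polynomial of degree $k$* in the directions $a_1,\dots,a_h$ is a sum $\sum_jp_j(\langle a_j,x\rangle)$, where the $p_j$ are polynomials of degree at most $k$. For a smooth function $F$, let $\|D^rF(x)\|$ be the supremum of $|\partial_{u_1}\cdots\partial_{u_r}F(x)|$ over unit vectors $u_1,\dots,u_r$.

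The first lemma isolates a group of directions that is separated from the others. No separation is required inside the group or inside its complement.

**Lemma 2.1.** *Let $d\le h$ and $0<\delta\le1$. Let $F=\sum_{j=1}^h\phi_j(\langle a_j,x\rangle)$, with smooth $\phi_j$ and unit vectors $a_j\in\mathbb R^d$. Suppose that $\Gamma\subset\{1,\dots,h\}$ satisfies $|a_i\pm a_j|\ge\delta$ for $i\in\Gamma$, $j\notin\Gamma$. Denote by $F_\Gamma$ the part of the sum indexed by $\Gamma$. Then for every unit vector $v$, every $r\ge0$ and every $x$,*
$$
\|D^r\partial_v^{4h}F_\Gamma(x)\|\le(12h^4/\delta)^{2h}\,\|D^{4h+r}F(x)\|.
$$

*Proof.* Let $u$ be uniformly distributed in $B(0,1)$. By Lemma A.1, for any unit vector $w$ the event $|\langle u,w\rangle|<1/(2h^3)$ has probability at most $\sqrt d/h^3$. There are at most $h^2/2$ vectors $a_i\pm a_j$ with $i\in\Gamma$, $j\notin\Gamma$. We can therefore fix $u$ so that $|\langle u,a_i\pm a_j\rangle|\ge\delta/(2h^3)$ for all of them. The numbers $\tau_j=\langle u,a_j\rangle^2\in[0,1]$ then satisfy
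$$
|\tau_i-\tau_j|\ge\gamma:=\frac{\delta^2}{4h^6}\qquad(i\in\Gamma,\ j\notin\Gamma).
$$

Let $q(t)=\sum_{k<h}q_kt^k$ be the interpolation polynomial at the distinct $\tau_j$, with value $1$ for $j\in\Gamma$ and $0$ otherwise. Arrange the nodes in increasing order. A divided difference of order $k\ge1$ on consecutive nodes vanishes if the extreme nodes are less than $\gamma$ apart, because all its data are then equal. Otherwise its recursion has denominator at least $\gamma$. By induction its absolute value is at most $(2/\gamma)^k$. Newton's formula gives
$$
\sum_k|q_k|\le\sum_{k<h}(4/\gamma)^k\le(4/\gamma)^h.
$$

Next let $\tilde q(t)=\sum_{l<h}\tilde q_lt^l$ be the interpolation polynomial of $t^{2h}$ at the distinct numbers $\langle v,a_j\rangle^2\in[0,1]$. The divided differences of order $l$ are at most $\binom{2h}{l}$, so $\sum_l|\tilde q_l|\le\sum_l\binom{2h}l2^l\le9^h$.

With $\Delta$ the Laplacian, consider
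$$
\mathcal D=\sum_{k,l<h}q_k\tilde q_l\,\partial_u^{2k}\partial_v^{2l}\Delta^{2h-k-l}.
$$
This operator maps $\phi_j(\langle a_j,x\rangle)$ to $q(\tau_j)\langle v,a_j\rangle^{4h}\phi_j^{(4h)}(\langle a_j,x\rangle)$. Hence $\mathcal DF=\partial_v^{4h}F_\Gamma$. Differentiate this identity $r$ times and expand the powers of $\Delta$. The resulting constant is at most
$$
(4/\gamma)^h\,9^h\,d^{2h}\le(12h^4/\delta)^{2h}. \qquad\square
$$

The second lemma approximates the sum over one narrow group.

**Lemma 2.2.** *Let $K\ne\emptyset$ be compact with $K_4\subset B(0,\rho)$, and let $v$ be a unit vector. For $1\le j\le n\le h$ let $b_j=v+c_j$, where $c_j\perp v$ and $|c_j|\le1/\rho$. Let $F=\sum_{j=1}^n\phi_j(\langle b_j,x\rangle)$ with smooth $\phi_j$. Suppose that $N$ is an integer, $\Lambda\ge N\ge h$, and*
$$
\|D^r\partial_v^{4h}F\|\le A\Lambda^r\quad\text{on }K_4,\qquad 0\le r\le N+3h.
$$
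*Put $U=\langle v,K\rangle+[-2,2]$ and $A'=128A\rho^{8h}\Lambda^{3h}$. Then there are ridge polynomials in the directions $b_j$, namely $P$ of degree at most $C\rho\Lambda$ and one $Q_I$ of degree at most $6h$ for each component $I$ of $U$, such that*

1. *$|P|\le A'$ on $K_1$;*
2. *$|F(y)-P(y)-Q_I(y)|\le A'2^{-N}$ whenever $y\in K_1$ and $\langle v,y\rangle\in I$.*

*Proof.* For $w\in\mathbb R^n$ and an integer $\kappa\ge0$ define the seminorm
$$
\|w\|_\kappa=\max_{0\le k\le\kappa}\ \sup_{|y_1|,\dots,|y_k|\le\rho}\Big|\sum_{j=1}^nw_j\prod_{l=1}^k\langle c_j,y_l\rangle\Big|. \tag{3}
$$
These seminorms increase with $\kappa$, and $\|w\|_0=|\sum_jw_j|$. Write $\Phi=(\phi_1,\dots,\phi_n)$.

*Derivatives of $\Phi$.* Let $y'$ denote the projection of $y$ onto $v^\perp$. Then $\langle b_j,y'\rangle=\langle c_j,y\rangle$ and $\langle b_j,v\rangle=1$. For $k\le2h\le r$ it follows that
$$
\sum_j\phi_j^{(4h+r)}(\langle b_j,z\rangle)\prod_{l=1}^k\langle c_j,y_l\rangle
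=\partial_{y_1'}\cdots\partial_{y_k'}\partial_v^{r-k}\partial_v^{4h}F(z).
$$
Consequently
$$
\Big\|\big(\phi_j^{(4h+r)}(\langle b_j,z\rangle)\big)_j\Big\|_{2h}\le A\rho^{2h}\Lambda^r
\qquad(z\in K_4,\ 2h\le r\le N+3h). \tag{4}
$$

The coordinates in (4) are evaluated at different arguments, and we now move them to a common one. Every $t\in U+[-1,1]$ equals $\langle v,z\rangle$ for some $z\in K_3$. For $0\le r\le N$ put
$$
\psi_j(s)=\phi_j^{(6h+r)}(\langle b_j,z+sv\rangle),\qquad |s|\le1.
$$
Then $z+sv\in K_4$ and $\psi_j(\langle c_j,-z\rangle)=\phi_j^{(6h+r)}(t)$. Lemma A.3, with $y=-z$ and $\kappa=h$, and (4) give
$$
\|\Phi^{(6h+r)}(t)\|_h\le A_1\Lambda^r,\qquad A_1=8A\rho^{2h}\Lambda^{3h}.
$$

*Construction of the polynomials.* By Lemma A.2 there is an $\mathbb R^n$-valued polynomial $\Theta$ of degree at most $C\rho\Lambda$ with
$$
\|\Theta-\Phi^{(6h)}\|_h\le A_12^{-N}\ \text{ on }U,\qquad
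\|\Theta\|_h\le2A_1\ \text{ on }[-\rho,\rho].
$$
Let $(p_j)_j$ be the $6h$-fold integral of $\Theta$ from $0$. For each component $I$, let $q_{I,j}$ be the Taylor polynomial of degree $6h-1$ of $\phi_j-p_j$ at the midpoint of $I$. Taylor's formula with integral remainder gives, for $r<h$,
$$
\begin{aligned}
\|(p_j^{(r)})_j\|_h&\le2A_1\rho^{6h}&&\text{on }[-\rho,\rho],\\
\|((\phi_j-p_j-q_{I,j})^{(r)})_j\|_h&\le A_1\rho^{6h}2^{-N}&&\text{on }I.
\end{aligned} \tag{5}
$$

Set $P=\sum_jp_j(\langle b_j,x\rangle)$ and $Q_I=\sum_jq_{I,j}(\langle b_j,x\rangle)$. If $y\in K_1$ and $t=\langle v,y\rangle\in I$, then $[t-1,t+1]\subset I$ and $\langle b_j,y\rangle=t+\langle c_j,y\rangle$. Apply Lemma A.3 with $\kappa=0$, first to $s\mapsto p_j(t+s)$ and then to $s\mapsto(\phi_j-p_j-q_{I,j})(t+s)$. Both statements follow from (5), since $16A_1\rho^{6h}=A'$. $\square$

Lemma 2.2 gives no bound on the polynomials $Q_I$. When $K$ is connected none is needed, because there is only one interval $I$ and we can add $Q_I$ to $P$. In general the network has to switch between different $Q_I$, and the cost of switching depends on their size. The last part of the next proof deals with this.

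**Theorem 2.3.** *Let $\sigma$ be admissible, let $K\subset\mathbb R^d$ be nonempty and compact, and let $\eta>0$, $0<\varepsilon\le M$. Let $g\in\mathcal R_h$ satisfy $|g|\le M$ on $K_\eta$. Put*
$$
R=2+\frac{\operatorname{Diam}(K)}\eta,\qquad L=h\log(hR)+\log\frac M\varepsilon.
$$
*Then there are a probability measure $\mu$ on $B(0,\eta)$ and $E\in G_{\sigma,H}$ such that*
$$
|E-g*\mu|\le\varepsilon\ \text{ on }K,\qquad H\le Ch^3R^2L.
$$
*If $K$ is connected, one can take $H\le Ch\sqrt{\min(d,h)}\,RL$.*

*Proof.*

*Normalization and smoothing.* We may take the directions $a_j$ of $g$ to be unit vectors. The function $g$ factors through the orthogonal projection onto their span. Projecting $K$ onto this span preserves the hypotheses and does not increase its diameter, so assume $d\le h$. By scaling and translation assume also $M=1$, $\eta=5$ and $0\in K$. Then $K_4\subset B(0,\rho)$ with $\rho=5R$.

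Let $N=\lceil C_1L\rceil$, where the absolute constant $C_1$ is chosen below. Since $L\ge h\log2$, we may assume $N\ge7h$. Take $\mu$ from Lemma A.1 with radius $1$ and order $2N$. The function $\bar g=g*\mu$ is a sum of smooth ridge functions in the same directions, and
$$
\|D^r\bar g\|\le\Lambda^r\ \text{ on }K_4,\qquad 0\le r\le2N,\qquad\Lambda=8\sqrt d\,N. \tag{6}
$$

*Division into groups.* Put $\delta=1/(2h\rho)$. Join the indices $i$ and $j$ if $|a_i-a_j|<\delta$ or $|a_i+a_j|<\delta$. Let $\Gamma$ be a component of this graph, and let $v$ be one of its directions. For $j\in\Gamma$, one of $\pm a_j$ is within $h\delta=1/(2\rho)$ of $v$. Hence $|\langle a_j,v\rangle|\ge1/2$, and
$$
b_j=\frac{a_j}{\langle a_j,v\rangle}=v+c_j,\qquad c_j\perp v,\quad|c_j|\le1/\rho.
$$
By Lemma 2.1 and (6), the function $\bar g_\Gamma$ satisfies the hypothesis of Lemma 2.2 with $A=(24h^5\rho)^{2h}\Lambda^{4h}$. The derivatives used have order at most $N+7h\le2N$.

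Let $W=hA'$, with $A'$ as in Lemma 2.2. Then $W\le(\rho N)^{Ch}$, with $C$ independent of $C_1$. Moreover,
$$
h\log(\rho N)=h\log(5hR)+h\log(N/h)\le CL+\sqrt{hN}.
$$
Since $L\le N/C_1$ and $h\le N/(C_1\log2)$, a sufficiently large $C_1$ ensures
$$
W2^{-N}\le\varepsilon/3. \tag{7}
$$

Number the pairs consisting of a group and a component of its set $U$ by $i=1,\dots,m$. Each component has length at least $4$ and lies in $[-\rho,\rho]$, so $m\le h\rho$. Denote the corresponding direction and interval by $v_i$ and $I_i$, and put $\pi_i(y)=\mathbf 1_{I_i}(\langle v_i,y\rangle)$. Summing Lemma 2.2 over the groups gives
$$
\Big|\bar g-P-\sum_{i=1}^m\pi_iQ_i\Big|\le\frac\varepsilon3,\qquad|P|\le W\qquad\text{on }K_1. \tag{8}
$$
Here $P$ and the $Q_i$ are ridge polynomials in the directions $a_1,\dots,a_h$. Their degrees are at most $k$ and $6h$ respectively, where $6h\le k\le C\sqrt d\,RL$.

*Number of neurons for connected $K$.* Each set $U$ is an interval, so every $\pi_i$ equals $1$ on $K$. Thus $\bar g$ is within $\varepsilon/3$ of a ridge polynomial of degree $k$ in $h$ directions. By Lemma A.4, $h(k+1)$ neurons suffice.

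*Number of neurons for general $K$.* For $x\in K$ define the polynomial
$$
Q^x=\sum_i\pi_i(x)Q_i.
$$
Every $\pi_i$ is constant on $B(x,1)$. By (6) and (8), $|Q^x|\le W+2$ on that ball. Chebyshev's inequality says that a polynomial of degree at most $r$ bounded by $1$ on $[-1,1]$ is bounded by $(2\rho)^r$ on $[-\rho,\rho]$. Applying it on lines through $x$, we obtain
$$
|Q^x|\le(W+2)(2\rho)^{6h}\quad\text{on all of }K. \tag{9}
$$

Write $\pi(x)=(\pi_i(x))_i\in\{0,1\}^m$. Choose $x_1,\dots,x_\ell\in K$ so that the vectors $\pi(x_l)$ form a basis of the span of $\pi(K)$. The matrix with these columns has a nonsingular $\ell\times\ell$ submatrix. Its determinant is a nonzero integer, so the entries of its inverse have absolute value at most $(\ell-1)!$. Hence there are numbers $\lambda_{li}$ with $|\lambda_{li}|\le(\ell-1)!$ and
$$
\pi(x)=\sum_{l=1}^\ell\Big(\sum_{i=1}^m\lambda_{li}\pi_i(x)\Big)\pi(x_l)\qquad(x\in K).
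$$
Since $Q^x$ depends linearly on $\pi(x)$, it follows that
$$
Q^x=\sum_i\pi_i(x)\tilde Q_i,\qquad\text{where }\ \tilde Q_i=\sum_l\lambda_{li}Q^{x_l}.
$$
The $\tilde Q_i$ are again ridge polynomials of degree $6h$ in the directions $a_j$. By (9) they are bounded on $K$ by
$$
W'=m!\,(W+2)(2\rho)^{6h}.
$$

Put $N'=\lceil\log_2(3mW'/\varepsilon)\rceil$. From (7) and $m\le5hR$ we get
$$
N'\le C\big(L+hR\log(hR)\big)\le CRL.
$$
The function $\mathbf 1_{I_i}$ is locally constant on $\langle v_i,K\rangle+(-2,2)$. Apply Lemma A.2 to it, with $S=\langle v_i,K\rangle$, $A=1$, and with both $N$ and $\Lambda$ replaced by $N'$. This gives polynomials $w_i$ of degree at most $k'\le CR^2L$ such that $|w_i(\langle v_i,x\rangle)-\pi_i(x)|\le2^{-N'}$ on $K$. Therefore
$$
\Big|\bar g(x)-P(x)-\sum_iw_i(\langle v_i,x\rangle)\tilde Q_i(x)\Big|\le\frac{2\varepsilon}3\qquad(x\in K).
$$
The sum over $i$ is a linear combination of the functions $\langle a_{j'},x\rangle^r\langle a_j,x\rangle^s$ with $j,j'\le h$, $r\le k'$ and $s\le6h$. By Lemma A.4, the whole polynomial is approximated within $\varepsilon/3$ by a network with
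$$
H\le h(k+1)+h^2(k'+1)(6h+1)\le Ch^3R^2L
$$
neurons. $\square$

**Corollary 2.4.** *Statements (1) and (2) hold for every admissible transfer function.*

*Proof.* Apply Theorem 2.3 to $K_{\eta/2}$, with radius $\eta/2$ and $M=2$. This set is connected if $K$ is, and its parameter $R$ is twice that of $K$. For $x\in K$ and $|z|\le\eta/2$, the number $(g*\mu)(x+z)$ is an average of values of $g$ in $B(x,\eta)$. It is therefore within $\operatorname{err}_\eta(f,g)$ of $f(x)$. $\square$

On a convex body, a slight contraction creates the required neighbourhood. As in [1], let $\omega^{-1}(f,\varepsilon)$ be the supremum of those $\delta$ for which $|x-y|<\delta$ implies $|f(x)-f(y)|\le\varepsilon$. Let $\operatorname{dist}_p$ denote distance in $L^p$ with respect to the uniform probability measure on $K$.

**Theorem 2.5.** *Let $K\subset\mathbb R^d$ be a convex body and $f:K\to[-1,1]$ continuous. Let $\sigma$ be admissible, $\varepsilon\in(0,1]$ and $1\le p\le\infty$. Put $T=d+\operatorname{Diam}(K)/\omega^{-1}(f,\varepsilon)$. Then for every $h$,*
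$$
\operatorname{dist}_p(f,G_{\sigma,H})\le2^{1/p}\operatorname{dist}_p(f,\mathcal R_h)+2\varepsilon
$$
*for some $H\le Ch(h+d)\,d^{3/2}\,T\log(2hT/\varepsilon)$.*

*Proof.* Put $\theta=1/(2T)$. Then $(1-\theta)^{-d}\le2$, and
$$
|f((1-\theta)x+\theta z)-f(x)|\le\varepsilon\qquad(x,z\in K). \tag{10}
$$
Inequality (10), the norms and the network classes are all invariant under affine changes of coordinates. By John's theorem we may therefore assume $B(0,1)\subset K\subset B(0,d)$.

It suffices to consider $g\in\mathcal R_h$ with $\|f-g\|_p\le1$, and then $\|g\|_1\le2$. Let $g_1\in\mathcal R_h$ be the convolution of $g$ with the uniform measure on $B(0,\theta/2)$. Put $K'=(1-\theta)K$. Since $K'_\theta\subset K$, a comparison of volumes gives
$$
|g_1|\le M:=2(2d/\theta)^d\quad\text{on }K'_{\theta/2}.
$$

Apply the connected case of Theorem 2.3 to $g_1$ and $K'$, with $\eta=\theta/2$. Here $R\le10dT$ and $L\le C(h+d)\log(2hT/\varepsilon)$, which gives the stated size. The function $E((1-\theta)x)$ is uniformly within $\varepsilon$ of an average of the functions $g((1-\theta)x+\theta z)$ over $z\in B(0,1)$. By (10) and a change of variables, each of these is within $2^{1/p}\|f-g\|_p+\varepsilon$ of $f$ in $L^p$. Minkowski's inequality completes the proof. $\square$

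An exponential factors over any division of its variables into two sets. Theorem 2.3 therefore makes matrix rank a lower-bound tool for all transfer functions. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with the same strict signs.

**Corollary 2.6.** *Let $X,Y\subset\mathbb R^n$ be finite, $K=X\times Y$ and $f:K\to\{-1,1\}$. Suppose that $g\in\mathcal R_h$ satisfies*
$$
1\le f(w)\,g(w+z)\le M\qquad(w\in K,\ |z|\le\eta). \tag{11}
$$
*Then the sign-rank of the matrix $(f(x,y))$ is at most $Ch^4R^2\log(hRM)$.*

*Proof.* Theorem 2.3 with $\varepsilon=1/2$ gives $E\in G_{\exp,H}$ with the same signs as $f$ on $K$. Each exponential contributes a matrix of rank at most one. $\square$

For example, let $X=Y=\{0,1\}^n$ and $f(x,y)=(-1)^{\langle x,y\rangle}$. By Forster's theorem [14], the sign-rank is at least $2^{n/2}$. If (11) holds with $\eta\ge2^{-n/16}$ and $\log M\le2^{n/8}$, then
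$$
h\ge c\,n^{-1/4}2^{n/16},
$$
whatever the transfer functions and weights are.

On the other hand, the vector $a=(1,2,\dots,2^{2n-1})$ has length at most $4^n$, and $\langle a,\cdot\rangle$ takes distinct integer values on $K$. For $\eta\le4^{-n-1}$, a single neuron with a suitable continuous transfer function therefore satisfies (11) with $M=1$. An exponential network with the same signs needs $2^{n/2}$ neurons. So on general sets no bound polynomial in $h$ and $d$ can hold without the perturbation hypothesis.

The last statement shows that a loss of order $R$, up to a logarithm, occurs already on a square.

**Proposition 2.7.** *Let $C\le h\le n$, $K=[0,1]^2$ and $\eta=c/n$, so that $R$ is of order $n$. There are a continuous $f:K\to[-1,1]$ and $g\in\mathcal R_h$ with $\operatorname{err}_\eta(f,g)\le1/4$, such that every $E\in G_{\exp,H}$ with $|f-E|<1$ on $K$ has $H\ge chn/\log n$.*

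*Proof.* Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\beta(0)=1$. Let $m=\lfloor c_0h\rfloor\ge1$ for a small absolute constant $c_0$. For signs $s_{ij}$ put
$$
f(x)=\sum_{i=1}^n\sum_{j=1}^ms_{ij}\,\beta(nx_1-i)\,\beta(mx_2-j).
$$
Then $|f|\le1$, $|\nabla f|\le Cn$ and $|\partial_2f|\le Cm$. Apply the operator $\mathcal J_{h-1}$ of (12) in the second variable. For small $c_0$ this gives a function $\sum_{r<h}x_2^r\psi_r(x_1)$, with smooth $\psi_r$, within $1/16$ of $f$ on $[-2,2]^2$.

Choose $\Psi_r$ with $\Psi_r^{(r)}=\psi_r$. Then $x_2^r\psi_r(x_1)$ is the locally uniform limit of the $r$-th forward difference quotients of $\alpha\mapsto\Psi_r(x_1+\alpha x_2)$ at $0$. With step $t$, all these quotients use only the $h$ directions $(1,lt)$, $0\le l<h$. Hence some $g\in\mathcal R_h$ is within $1/8$ of $f$ on $[-2,2]^2$, and
$$
\operatorname{err}_\eta(f,g)\le1/8+Cn\eta\le1/4.
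$$

Suppose that $H$ exponentials suffice for every choice of signs. The value of such a network at $(i/n,j/m)$ has the form $\sum_{l\le H}c_l\xi_l^i\zeta_l^j$, a polynomial of degree at most $3n$ in $3H$ variables. By Warren's theorem [15], $q\ge\ell$ polynomials of degree at most $D$ in $\ell$ variables have at most $(4eDq/\ell)^\ell$ strict sign patterns. Thus either $3H>mn$ or $2^{mn}\le(12en^3)^{3H}$. In both cases $H\ge chn/\log n$. $\square$

## 3 Conclusion

Passing through exponentials loses at most a polynomial, function by function. In the sense of (1), all admissible transfer functions are polynomially equivalent, and each simulates every other transfer function. The algebra property of exponential sums also carries over. If two functions have small shallow networks of any kind, then multiplying their exponential approximants gives a network with $H^2$ neurons for their product.

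The result has two limitations. First, we count neurons and do not bound the output weights of the new network. For this reason Lemma A.7 of [1] does not turn our theorem into a polynomial simulation by ReLU networks.

Second, we have not determined the best exponents. For connected sets in the plane, with fixed accuracy and $h\le R$, the worst-case cost lies between $hR$ and $h^2R$ up to logarithms. For disconnected sets we do not know whether the second power of $R$ is necessary.

## A Necessary Lemmas

We collect here the auxiliary statements used in Section 2. The first is the standard smoothing by repeated convolution, as in [16, §1.3–1.4].

**Lemma A.1.** *Every one-dimensional marginal of the uniform measure on the unit ball of $\mathbb R^d$ has density at most $\sqrt d$. For every radius $s>0$ and integer order $N\ge1$, there is a smooth probability density $\mu$ supported in $B(0,s)$ with*
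$$
\|\partial_{u_1}\cdots\partial_{u_r}\mu\|_1\le(4\sqrt d\,N/s)^r
$$
*for all $r\le N$ and all unit vectors $u_i$.*

*Proof.* Let $V_d$ be the volume of the unit ball, with $V_0=1$. The marginal density is at most $V_{d-1}/V_d$. Restricting the following integral to $|t|\le1/\sqrt d$ gives
$$
\frac{V_d}{V_{d-1}}=\int_{-1}^1(1-t^2)^{(d-1)/2}\,dt\ge\frac{2e^{-1/2}}{\sqrt d}\ge\frac1{\sqrt d}.
$$

The derivative in a unit direction of the uniform measure on $B(0,t)$ has total variation $2V_{d-1}/(tV_d)\le2\sqrt d/t$. Convolve $N$ such measures, with $t=s/(2N)$, and one smooth probability density supported in $B(0,s/2)$. To obtain the bound, place each derivative on a different uniform factor. $\square$

We use Jackson's theorem in its linear form [17, Chapter 7]. For $k\ge1$ there is a linear operator $\mathcal J_k$ from $C[-\rho,\rho]$ to the polynomials of degree at most $k$ such that
$$
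\|\phi-\mathcal J_k\phi\|_\infty\le\frac{C\rho}k\|\phi'\|_\infty\qquad(\phi\in C^1[-\rho,\rho]). \tag{12}
$$

**Lemma A.2.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$, let $\rho\ge1$, and let $S\subset[-\rho,\rho]$ be compact. Let $\Psi$ be a smooth $\mathbb R^n$-valued function on a neighbourhood of $S+[-1,1]$. Suppose that $\Lambda\ge N\ge1$ and*
$$
\|\Psi^{(r)}\|\le A\Lambda^r\ \text{ on }S+[-1,1],\qquad0\le r\le N.
$$
*Then there is a polynomial $\Theta$ of degree at most $C\rho\Lambda$ with $\|\Theta-\Psi\|\le A2^{-N}$ on $S$ and $\|\Theta\|\le2A$ on $[-\rho,\rho]$.*

*Proof.* Convolve the indicator of $S+[-\frac12,\frac12]$ with the density of Lemma A.1 for $d=1$, $s=\frac12$. The resulting function $\chi$ takes values in $[0,1]$, equals $1$ on $S$, and is supported in $S+[-1,1]$. It satisfies $|\chi^{(r)}|\le(8N)^r$ for $r\le N$. Extend $\chi\Psi$ by zero. Then $\|\chi\Psi\|\le A$, and Leibniz's rule gives $\|(\chi\Psi)^{(N)}\|\le A(9\Lambda)^N$.

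Define linear operators by $\mathcal J_k^1=\mathcal J_k$ and
$$
\mathcal J_k^r\phi=q+\mathcal J_k(\phi-q),\qquad q(t)=\int_0^t\mathcal J_{k-1}^{r-1}\phi'.
$$
Their values are polynomials of degree at most $k$. For $k\ge2N$, iterating (12) gives
$$
\|\phi-\mathcal J_k^N\phi\|_\infty\le(2C\rho/k)^N\|\phi^{(N)}\|_\infty.
$$
A seminorm is a supremum of linear functionals, and these commute with $\mathcal J_k^N$ applied coordinatewise. So the same estimate holds for $\chi\Psi$ in the given seminorm. Take $\Theta=\mathcal J_k^N(\chi\Psi)$, with $k$ a sufficiently large multiple of $\lceil\rho\Lambda\rceil$. $\square$

The next lemma shifts each coordinate of a vector-valued function by a different amount. Its constant does not deteriorate when the shifts approach each other.

**Lemma A.3.** *Let $|c_j|\le1/\rho$ for $1\le j\le n$, and let $\|\cdot\|_\kappa$ be defined by (3). If $\Psi=(\psi_j)_j$ is smooth on $[-1,1]$ and $|y|\le\rho$, then*
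$$
\big\|\big(\psi_j(\langle c_j,y\rangle)\big)_j\big\|_\kappa\le8\max_{r<n}\ \max_{|s|\le1}\|\Psi^{(r)}(s)\|_{\kappa+n}.
$$

*Proof.* Put $s_j=\langle c_j,y\rangle\in[-1,1]$. By the Hermite–Genocchi formula, the divided difference of a smooth function $\psi$ at $s_1,\dots,s_{r+1}$ equals $\frac1{r!}\int\psi^{(r)}\,d\nu_r$. Here $\nu_r$ is a probability measure on $[-1,1]$ that depends only on the nodes, and the nodes may repeat. Newton's interpolation formula for $\psi_j$, evaluated at the node $s_j$, gives
$$
\psi_j(s_j)=\sum_{r<n}\frac1{r!}\int\prod_{i=1}^r(s_j-s_i)\;\psi_j^{(r)}(s)\,d\nu_r(s).
$$
For every $w\in\mathbb R^n$ and each fixed $i$, definition (3) implies $\|((s_j-s_i)w_j)_j\|_\kappa\le2\|w\|_{\kappa+1}$. Apply this $r$ times to the $r$-th term, and use $\sum_r2^r/r!<8$. $\square$

The last lemma is the usual passage from polynomials to networks by difference quotients [18, §3].

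**Lemma A.4.** *Let $\sigma$ be admissible and $a,b\in\mathbb R^d$. On every compact set, each polynomial*
$$
\sum_{r=0}^k\sum_{s=0}^lc_{rs}\langle a,x\rangle^r\langle b,x\rangle^s
$$
*is a uniform limit of elements of $G_{\sigma,(k+1)(l+1)}$.*

*Proof.* By the theorem of Corominas and Sunyer Balaguer (see [18, §3]), a smooth function that is not a polynomial on an open interval has a point $\theta$ there with $\sigma^{(r)}(\theta)\ne0$ for all $r\ge0$. For the exponential take $\theta=0$.

Consider the forward difference quotient of order $(r,s)$ and step $t$ of
$$
(\alpha,\beta)\mapsto\sigma(\theta+\alpha\langle a,x\rangle+\beta\langle b,x\rangle)
$$
at the origin. As $t\to0$ it converges, uniformly on compact sets, to $\sigma^{(r+s)}(\theta)\langle a,x\rangle^r\langle b,x\rangle^s$. For $r\le k$ and $s\le l$, all these quotients are combinations of the same $(k+1)(l+1)$ neurons, whose weight vectors are $t(ia+jb)$ with $0\le i\le k$ and $0\le j\le l$. $\square$
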